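\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\cost}{cost}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\beps}{\bm{\epsilon}}
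\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\T}{\intercal}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Information Theoretic Limits for Graph-Aware Design Matrices in Compressed Sensing with Graph-Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing with graph-structured sparsity, the decoder uses the graph, but the design matrix is usually drawn without looking at it. We ask how many samples can be saved by letting the design depend on the graph. We study recovery in a weighted graph model $\M$, with error at most $C$ times the norm of the noise, when the locations of the connected components account for most of $\log|\M|$. We allow every random design whose columns have mean squared norm at most one. For small $C$, and under a regularity condition on the graph $G$, the optimal number of samples is asymptotically $\kappa(G)\log|\M|/C^2$. The constant $\kappa(G)\in[1,2]$ is given by a formula involving the Lipschitz maps from $G$ to Hilbert space. For designs that ignore the graph the optimal constant is $2$, and Gaussian matrices attain it. Knowing the graph halves the sample complexity on grids and on the circulant graphs of Barik and Honorio. It saves nothing on expanders, and every intermediate constant occurs.
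\end{abstract}

\section{Introduction}
\label{sec:intro}

The non-zero entries of a sparse signal often come in clusters, such as the objects in an image or the affected regions of a network. Compressed sensing can use this structure to infer a signal $\bbeta^*\in\real^d$ from fewer noisy measurements $\by=\bX\bbeta^*+\be\in\real^n$.

In the model-based framework of \cite{baraniuk}, the support has size $s$ and belongs to a known family $\M$, and $O(s+\log|\M|)$ Gaussian measurements suffice. The weighted graph model of \cite{hegde} takes $\M$ to be the sets spanned by a light forest with few components in a graph $G$. Building on \cite{bht}, Barik and Honorio \cite{bh} constructed circulant graphs on which they matched the upper bound of \cite{hegde} up to a factor of $\log s$. Their design matrices are Gaussian or Bernoulli, normalized so that $\E\|\bX\bbeta\|^2=\|\bbeta\|^2$. In these works only the decoder makes use of $G$.

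More is known in the absence of a graph. No fixed matrix improves on a Gaussian one by more than a constant factor \cite{cd}. For the Gaussian design with noise variance $\sigma^2$, the minimax squared error is $(2+o(1))\sigma^2s\log\frac ds$ when $s/d\to0$ and $n\gg s\log\frac ds$ \cite{su,guo}. Graphs have also entered the design as constraints on the rows \cite{wang} and as a guide for adaptive measurements \cite{kss}. We know of no earlier result that determines what a graph is worth to a non-adaptive design.

In this paper, we determine this value, including the leading constant. The following heuristic explains the answer. Suppose that the support has $g$ components, and let $L=\log\frac dg$. Multiply the squared norms of the columns under one component by a \emph{gain} $\gamma$. If the component has energy $J$, it can be found roughly when $\gamma J>2\sigma^2L$. With $\gamma=1$, nature can therefore hide energy $2\sigma^2L$ in each component. If $\gamma$ is uniform on $[0,2]$ and unknown to nature, the expected hidden energy is at most $\sigma^2L$, whatever $J$ is. This is the classical equilibrium of the General Lotto game \cite{bell,hart}. Unequal column powers are also familiar from sparse superposition codes \cite{joseph}.

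The graph decides whether this strategy is available. A component can spread over many vertices and average out independent gains, so the gains must change slowly along edges. They must also vary over every large set of vertices, since nature could otherwise put all the components in one such set. Random fields with both properties come from Lipschitz maps of $G$ into Hilbert space that keep most vertices apart. We show that these maps determine exactly what can be saved, even by designs with arbitrarily dependent entries. Table~\ref{tab:main} summarizes the results.

\begin{table}[h]
\caption{The optimal value of $nC^2/\log|\M|$ for the guarantee $\|\hat\bbeta-\bbeta^*\|\le C\|\be\|$, as $d\to\infty$ and then $C\to0$. The hypotheses are given in Sections~\ref{sec:wgm}--\ref{sec:examples}.}
\label{tab:main}
\centering\small
\begin{tabular}{lcc}
\toprule
Graph & Design Ignores $G$ & Design Knows $G$\\
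\midrule
Circulant graphs of \cite{bh}, grids & $2$ & $1$\\
Planar graphs & $2$ & $1$\\
Disjoint expanders of size $g(d/g)^a$ & $2$ & $1+a^2$\\
One expander & $2$ & $2$\\
General & $2$ & $\kappa(G)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:wgm} recalls the weighted graph model and defines $\kappa(G)$. The theorems are stated in Section~\ref{sec:main}, applied to particular graphs in Section~\ref{sec:examples}, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Description}
\label{sec:problem}

\subsection{Notation}

The $u$-th column of $\bX$ is $\bX_u$, and the restriction of a vector $\bbeta$ to a set $S$ is $\bbeta_S$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $\Phi$ is the standard normal distribution function. We consider sequences of problems with $d\to\infty$. An event holds \emph{with high probability} if its probability tends to one. The symbols $o_P$ and $O_P$ denote orders in probability.

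\subsection{Observation Model}

We observe a random matrix $\bX\in\real^{n\times d}$ together with
\[
\by=\bX\bbeta^*+\be,\qquad \be\sim\mathcal N(\mathbf 0,\sigma^2I_n).
\]
The noise is independent of $\bX$, and $\sigma>0$ is known. The signal lies in a known set $\calF$. It may depend on the law of $\bX$, but not on its realization. We call the design \emph{admissible} if
\[
\E\|\bX_u\|^2\le1\quad\text{for every }u\in[d].
\]
This includes every \emph{isotropic} design, meaning one with $\E\|\bX\bbeta\|^2=\|\bbeta\|^2$ for all $\bbeta$. We assume no independence between rows or columns, and no higher moments.

\subsection{Problem Setting}

A \emph{scheme} consists of an admissible design and a possibly randomized decoder $(\bX,\by)\mapsto\hat\bbeta$. The decoder may use the auxiliary variables from which $\bX$ was generated, since it could resample them from their conditional law given $\bX$. We use the recovery criterion of \cite{hegde,bh}.

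\begin{definition}[Signal Recovery]
Fix $C>0$. The error probability of a scheme is
\[
\sup_{\bbeta^*\in\calF}\prob\big(\|\hat\bbeta-\bbeta^*\|>C\|\be\|\big).
\]
The scheme is \emph{reliable} if this tends to zero, and \emph{unreliable} if its limit inferior is positive.
\end{definition}

We call a design \emph{oblivious} if its columns are exchangeable. This captures designs chosen without the graph. Indeed, if one design is reliable for all relabelings of $G$, then permuting its columns uniformly at random gives an oblivious design that is reliable for $G$. The decoder always knows $G$.

\section{Weighted Graph Model (WGM)}
\label{sec:wgm}

Let $G=(V,E)$ have vertex set $V=[d]$ and positive integer edge weights $w$. Its weight-degree $\rho(G)$ is the largest number of edges of equal weight at one vertex. We write $\calB(x,r)$ for the ball of radius $r$ around $x$ in the weighted shortest path metric.

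\begin{definition}[\cite{hegde}]
\label{def:wgm}
The $(G,s,g,B)$-WGM is the family $\M$ of vertex sets of forests in $G$ with at most $s$ vertices, at most $g$ components and total weight at most $B$. The set $\calF$ consists of the vectors whose support is contained in a member of $\M$.
\end{definition}

The original definition asks for exactly $s$ vertices and $g$ components. The two versions give the same $\calF$ if, for example, $G$ is connected with unit weights and $B\ge s-g$: one adds leaves and then deletes edges.

Put $L=\log\frac dg$. The following requirements are in force throughout.
\begin{description}
\item[R1] $\rho(G)\le\rho$ for a constant $\rho\ge1$.
\item[R2] The quantities $g$, $L$, $s/g$ and $B/g$ tend to infinity, at any rate.
\item[R3] $s\log(2+B/s)=o(gL)$.
\end{description}
Requirement R3 says that the last term dominates in the bound $O(s(\log\rho(G)+\log\frac Bs)+g\log\frac dg)$ of \cite{hegde}. Lemma~\ref{lem:count} shows that $\log|\M|=(1+o(1))gL$ for every such graph. Hence the cardinality of the model cannot explain the differences in Table~\ref{tab:main}.

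A map $f$ from $V$ to a Hilbert space is \emph{$1$-Lipschitz} if $\|f(u)-f(u')\|\le w(uu')$ for every edge $uu'$.

\begin{definition}
\label{def:kappa}
Let $R>0$ and $0<a\le b\le1$. The pair $(a,b)$ is \emph{$R$-unavoidable} if, for every $1$-Lipschitz $f$, there are disjoint sets $A_1,A_2,\ldots\subseteq V$ with
\[
|A_i|\ge ge^{aL},\qquad \sum_i|A_i|\ge ge^{bL},\qquad \diam f(A_i)\le R .
\]
Let $\Psi(a,b)=b+a^2/b$, and define
\[
\kappa_R=\sup\big(\{1\}\cup\{\Psi(a,b):(a,b)\text{ is $R$-unavoidable}\}\big),
\]
\[
\kappa_-=\lim_{R\to\infty}\liminf_{d\to\infty}\kappa_R,\qquad
\kappa_+=\lim_{K\to\infty}\limsup_{d\to\infty}\kappa_{KB/g}.
\]
If $\kappa_-=\kappa_+$, we denote the common value by $\kappa(G)$.
\end{definition}

Thus $a$ measures the size of the clusters that no map can pull apart, and $b$ measures how much of the graph they occupy. On its domain, $\Psi$ satisfies
\begin{equation}
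\label{eq:psi}
\Psi(a,b)\le1+a,\qquad 0\le\partial_a\Psi\le2,\qquad 0\le\partial_b\Psi\le1 .
\end{equation}
Since $\kappa_R$ is non-decreasing in $R$, we have $1\le\kappa_-\le\kappa_+\le2$.

The equality $\kappa_-=\kappa_+$ is the regularity condition mentioned in the abstract. It holds in all our examples. It also holds for \emph{every} sequence of graphs, after passing to a subsequence, provided that $B/g$ grows slowly enough. To see this, take a subsequence on which $\kappa_R$ converges for every integer $R$. A diagonal argument gives $R_d\to\infty$ with $\kappa_{R_d}\to\kappa_-$, and then $B/g=o(R_d)$ suffices.

\section{Main Results}
\label{sec:main}

\subsection{Results for Designs that Know the Graph}

Our first theorem applies to every design and every decoder.

\begin{theorem}[Necessary Number of Samples]
\label{thm:lower}
Let $C>0$ and $\kappa<\kappa_-$. Every scheme with $n\le\kappa\log|\M|/C^2$ is unreliable.
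\end{theorem}

It is matched by a Gaussian matrix whose columns are rescaled by a random field on $G$.

\begin{theorem}[Sufficient Number of Samples]
\label{thm:upper}
For every $\kappa>\kappa_+$ there is $C_0>0$ with the following property. If $0<C\le C_0$ and $n\ge\kappa\log|\M|/C^2$, then there is a reliable scheme with an isotropic design
\[
\bX=\bZ\diag(\sqrt{\gamma_1},\dots,\sqrt{\gamma_d}).
\]
Here $\bZ$ has i.i.d.\ $\mathcal N(0,\frac1n)$ entries, and the gains $\gamma_u$ are independent of $\bZ$. If $\kappa>2$, one can take $\bX=\bZ$.
\end{theorem}

The saving does not come from occasionally spending more energy. For any fixed $\eta>0$, the event $\|\bX\|_F^2\le(1+\eta)d$ has probability at least $\eta/(1+\eta)$, so the error probability still tends to zero after conditioning on it.

\subsection{Results for Designs that Ignore the Graph}

We say that $G$ is \emph{locally large} if for every $k$ there is an $r$ such that, for all large $d$, at least half of the vertices satisfy $|\calB(x,r)|\ge k$. Every connected graph with bounded weights is locally large.

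\begin{theorem}[Oblivious Designs]
\label{thm:oblivious}
Let $G$ be locally large, $C>0$ and $\kappa<2$. Every scheme with an oblivious design and $n\le\kappa\log|\M|/C^2$ is unreliable.
\end{theorem}

Suppose that $G$ is locally large and that $\kappa(G)$ exists. As $C\to0$, the three theorems show that the Gaussian design is optimal among oblivious designs, and that knowing the graph multiplies the sample complexity by $\kappa(G)/2$. The Gaussian design is therefore optimal among \emph{all} designs exactly when $\kappa(G)=2$. By \eqref{eq:psi} and $\Psi(a,a)=2a$, this has a geometric meaning: for every $a<1$ there is a constant $R$ such that, for large $d$, every $1$-Lipschitz map sends at least $g(d/g)^a$ vertices into a set of diameter $R$.

\section{Specific Examples}
\label{sec:examples}

\subsection{Circulant graphs and grids}

The construction of \cite{bht,bh} arranges the vertices in $g$ cycles of length $d/g$. Vertices at cyclic distance $j$, up to a cutoff, are joined by an edge of weight $\lceil2j/\rho\rceil$. Heavy edges between different cycles are optional.

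\begin{corollary}
\label{cor:circulant}
If $G$ is this graph with no edges between cycles, or a grid of fixed dimension with unit weights, then $\kappa(G)=1$.
\end{corollary}

These graphs are locally large. On them, the Gaussian design uses twice as many samples as necessary when $C\to0$.

\subsection{Planar graphs}

\begin{corollary}
\label{cor:planar}
If $G$ is planar with unit weights and $(B/g)^2=o(L)$, then $\kappa(G)=1$.
\end{corollary}

This includes binary trees, so exponential growth of balls does not prevent the saving.

\subsection{Expanders}

By an expander we mean a graph with unit weights and bounded degree whose Laplacian spectral gap is bounded away from zero.

\begin{corollary}
\label{cor:expander}
Fix $0<a\le b\le1$. Let $G$ consist of disjoint copies of an expander on $g(d/g)^{a+o(1)}$ vertices, which together cover $g(d/g)^{b+o(1)}$ vertices, and a path on the remaining vertices. Then
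\[
\kappa(G)=\max\{1,\ b+a^2/b\}.
\]
In particular, $\kappa(G)=2$ if $G$ is an expander, and $\kappa(G)$ takes every value in $[1,2]$.
\end{corollary}

\section{Proof of Main Results}
\label{sec:proofs}

By scaling, we assume that $\sigma=1$. The proof has three parts.
\begin{enumerate}
\item We build a restricted ensemble whose components are shaped by a random walk. The shapes are chosen so that the design treats all the components in a cluster nearly alike.
\item We show that reliability puts two constraints on the distribution of the gain of a component. The mean gain is at most one, and this gives the lower bounds.
\item We construct gains that meet both constraints, and we analyze a penalized decoder.
\end{enumerate}

\subsection{Counting Supports}

For a subtree $T$ of $G$, possibly a single vertex, let $c(T)=\sum_{uu'\in E(T)}\log(5\rho\,w(uu')^2)$. Note that $T$ has at most $1+c(T)$ vertices. Put $\Lambda=s\log(5\rho)+2s\log(1+B/s)$, which is $o(gL)$ by R3.

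\begin{lemma}
\label{lem:count}
\begin{enumerate}
\item[(i)] $|\calB(x,r)|\le(\rho+1)^r$. For fixed $r$ and large $d$, every union of $g$ balls of radius $r$ belongs to $\M$.
\item[(ii)] $\sum_{T\ni x}e^{-c(T)}\le3$ for every $x$. The components of a forest in Definition~\ref{def:wgm} satisfy $\sum_Tc(T)\le\Lambda$.
\item[(iii)] For large $d$, $gL\le\log|\M|\le gL+\Lambda+3g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At most $\sum_j\binom{t-1}{j-1}\rho^j=\rho(\rho+1)^{t-1}$ walks from $x$ have total weight $t\ge1$. Summing over $t\le r$ gives the bound on balls. A union of $g$ balls is spanned by a forest with at most $g$ components, at most $g(\rho+1)^r$ vertices and edge weights at most $r$. Now use R2.

(ii) Let $z_h$ be the maximum over $x$ of the sum restricted to trees of depth at most $h$ from $x$. Then $z_0=1$. Decomposing a tree at $x$ gives
\[
z_{h+1}\le\max_x\prod_{u:\,xu\in E}\Big(1+\frac{z_h}{5\rho\,w(xu)^2}\Big)\le\exp\Big(\frac{\pi^2z_h}{30}\Big).
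\]
By induction $z_h\le3$. The second claim follows from the concavity of $\log(1+w)$, since there are at most $s$ edges and their total weight is at most $B$.

(iii) Every set of $g$ vertices is in $\M$, and $\binom dg\ge e^{gL}$. For the upper bound, sum $\prod_{T\in\calT}e^{-L-c(T)}$ over all sets $\calT$ of subtrees. By (ii) the sum is at most $\exp(3de^{-L})=e^{3g}$, and each forest of the model contributes at least $e^{-gL-\Lambda}$.
\end{proof}

\subsection{Restricted Ensemble}

Given a random set $A\subseteq V$, we let $x,x'$ be conditionally independent uniform elements of $A$. We first convert Definition~\ref{def:kappa} into a Poincar\'e inequality. The argument adapts the duality that Ostrovskii \cite{ostrovskii} and Tessera \cite{tessera} used to characterize coarse embeddability.

\begin{lemma}
\label{lem:poincare}
Let $(a,b)$ be $R$-unavoidable. There are a random set $A$ and a probability measure $\nu$ on $E$ such that $|A|\ge ge^{aL}$, $\prob(x=u)\le(ge^{bL})^{-1}$ for all $u$, and
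\begin{equation}
\label{eq:poincare}
\E\|f(x)-f(x')\|^2\le R^2\sum_{uu'\in E}\nu(uu')\frac{\|f(u)-f(u')\|^2}{w(uu')^2}
\end{equation}
for every map $f$ from $V$ to the unit ball of a Hilbert space.
\end{lemma}

\begin{proof}
The set $E$ is not empty, since otherwise every map would be $1$-Lipschitz. Consider a family $(A_i)$ of disjoint sets that satisfies the two size conditions of Definition~\ref{def:kappa}. Choosing $A=A_i$ with probability proportional to $|A_i|$ gives the first two properties. Both are preserved under mixtures.

To such a family and an edge $uu'$, assign the payoff
\[
\E\|f(x)-f(x')\|^2-R^2\|f(u)-f(u')\|^2/w(uu')^2 .
\]
This is linear in the Gram matrix of $f$, which ranges over a compact convex set. Given $f$, choose the edge that maximizes $\ell=\|f(u)-f(u')\|/w(uu')$. Apply Definition~\ref{def:kappa} to $f/(\ell+\varepsilon)$ and let $\varepsilon\to0$. As there are finitely many families, one of them has payoff at most zero. By the minimax theorem, a single distribution on families and edges has expected payoff at most zero for every $f$. Its marginals give $A$ and $\nu$.
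\end{proof}

A \emph{profile of radius $r$} is a non-random family $(p_x)_{x\in V}$ of probability vectors, where $p_x$ is supported on $\calB(x,r)$. The \emph{bump} at $x$ is the unit vector $\bv$ with entries $\pm\sqrt{p_x(u)}$, where the signs are independent and uniform. Our signals will be sums of $g$ bumps. If $x$ is independent of an admissible $\bX$, then
\begin{equation}
\label{eq:budget}
\E\|\bX\bv\|^2=\E\sum_up_x(u)\|\bX_u\|^2\le1 .
\end{equation}
We record how the design acts near $x$ by
\[
M_x=\sum_up_x(u)\bX_u\bX_u^\T,\qquad \phi(x)=(1,\tr M_x,M_x)\in\real^{2+n^2},\qquad\bar\phi(x)=\frac{\phi(x)}{\|\phi(x)\|}.
\]
Since $\|M_x\|_F\le\tr M_x$, we have $1\le\E\|\phi(x)\|\le3$.

The next lemma finds a profile for which $\bar\phi$ is nearly constant on $A$. Only a first moment of $\phi$ is available, so we use the norm as a potential in place of the usual squared norm.

\begin{lemma}
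\label{lem:smooth}
Let $\bX$ be admissible and $\delta>0$. In each case below, for large $d$, there is a profile whose radius does not depend on $d$ and for which
\begin{equation}
\label{eq:smooth}
\E\|\bar\phi(x)-\bar\phi(x')\|^2\le\delta .
\end{equation}
\begin{enumerate}
\item[(i)] The set $A$ is that of Lemma~\ref{lem:poincare}, with $R$ fixed, and is drawn independently of $\bX$.
\item[(ii)] The design is oblivious, $G$ is locally large, and $A$ is a suitable non-random set with $|A|\ge d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y,Y'$ be i.i.d.\ finitely valued vectors with first coordinate $1$. Let bars denote normalization, and put $y=\E Y/\|\E Y\|$. Then
\begin{equation}
\label{eq:jensen}
\E\|Y\|-\|\E Y\|=\tfrac12\E\big[\|Y\|\,\|\bar Y-y\|^2\big]\ge\tfrac12\E\|\bar Y-y\|^2\ge\tfrac14\E\|\bar Y-\bar Y'\|^2 .
\end{equation}
Let $W$ be a large integer.

(i) Put $\pi(u)=2\sum_{u'}\nu(uu')$, which has total mass $4$. Define a Markov kernel by $P(u,u')=\nu(uu')/\pi(u)$ on edges with $\nu(uu')>0$ and $w(uu')\le W$, and put the remaining mass on $P(u,u)$. Then $P(u,u)\ge\frac12$, and $P$ is reversible with respect to $\pi$.

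Let $\phi_t$ correspond to the profile $p_x=P^t(x,\cdot)$, so that $\phi_{t+1}(u)=\sum_{u'}P(u,u')\phi_t(u')$. Let $h_t=\sum_u\pi(u)\E\|\phi_t(u)\|\in[4,12]$. For fixed $\bX$ and $u$, apply \eqref{eq:jensen} to $Y=\phi_t(u')$ with $u'\sim P(u,\cdot)$. On the right, keep only the terms in which one of the two copies stays at $u$. Since $\pi$ is stationary, we obtain
\[
h_t-h_{t+1}\ge\frac12\sum_{uu':\,w(uu')\le W}\nu(uu')\,\E\|\bar\phi_t(u)-\bar\phi_t(u')\|^2 .
\]
For some $t<W^2$ the sum is therefore at most $16/W^2$. Apply \eqref{eq:poincare} to $\bar\phi_t$ for each value of $\bX$. Edges heavier than $W$ add at most $4/W^2$ to the sum there. Hence the left side of \eqref{eq:smooth} is at most $20R^2/W^2$, and the profile has radius at most $W^3$.

(ii) Choose $r$ such that $A=\{u:|\calB(u,r)|\ge2^W\}$ has at least $d/2$ elements. For $U\subseteq V$, define $\phi_U$ as above using the uniform distribution on $U$. By exchangeability, $h_t=\E\|\phi_U\|\in[1,3]$ is the same for all $U$ of size $2^t$. If $U,U'$ are disjoint and of this size, then $\phi_{U\cup U'}=(\phi_U+\phi_{U'})/2$, so \eqref{eq:jensen} gives
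\[
h_t-h_{t+1}\ge\tfrac18\E\|\bar\phi_U-\bar\phi_{U'}\|^2 .
\]
For some $t<W$ this expectation is at most $16/W$. For $u\in A$, let $p_u$ be uniform on $2^t$ vertices of $\calB(u,r)$. The other $p_u$ are arbitrary. The balls around $x$ and $x'$ meet with probability at most $2(\rho+1)^{2r}/d$. Hence the left side of \eqref{eq:smooth} is at most $16/W+o(1)$.
\end{proof}

\subsection{Bounds on the Gain of a Component}

In this subsection we fix $\kappa>0$ and a scheme such that
\begin{equation}
\label{eq:good}
\sup_{\bbeta^*\in\calF}\prob\big(\|\hat\bbeta-\bbeta^*\|^2>\kappa gL\big)\to0 .
\end{equation}
The first constraint says that small gains are rare, even if a bounded number of directions in $\real^n$ are discarded. Its proof uses the change of measure behind strong converses in channel coding; see, for example, \cite{ppv}.

\begin{lemma}
\label{lem:weak}
Fix $a\in(0,1]$, $t>0$ and integers $r,q\ge0$. Let $\Theta$ be a random variable and $x$ a random vertex such that $(\Theta,x)$ is independent of $\bX$ and $\prob(x=u\mid\Theta)\le(ge^{aL})^{-1}$ for all $u$. Let $\bv$ be the bump at $x$ for a profile of radius $r$. Let $Q=Q(\bX,\Theta)$ be an orthogonal projection on $\real^n$ with $\dim\ker Q\le q$. Then
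\[
\prob\big(\|Q\bX\bv\|^2\le t\mid\bX,\Theta\big)\le\frac{\kappa t}{2a}+o_P(1).
\]
\end{lemma}

\begin{proof}
Denote the conditional probability by $\alpha$. Fix $\varepsilon\in(0,1)$ and put $J=2(1-\varepsilon)aL/t$. Given $\Theta$, draw $g$ independent copies $(x_j,\bv_j)$ of $(x,\bv)$, and set $\bbeta^*=\sqrt J\sum_j\bv_j$. This signal is independent of $\bX$, and it lies in $\calF$ by Lemma~\ref{lem:count}(i). Call $j$ \emph{weak} if $\|Q\bX\bv_j\|^2\le t$.

Consider the vertices $u$ with $\|\hat\bbeta_{\calB(u,r)}\|^2\ge\varepsilon^2J$. Let $\calL$ be this set if it has at most $gL$ elements, and let $\calL$ be empty otherwise. Since $\E\|\bbeta^*\|^2=gJ$, equation \eqref{eq:good} gives $\|\hat\bbeta\|^2=O_P(gL)$. Each vertex lies in at most $(\rho+1)^r$ balls, so the set has $O_P(g)$ elements. Thus the truncation occurs with probability $o(1)$.

We claim that $\prob(j\text{ is weak and }x_j\in\calL)\to0$, uniformly in $j$. Condition on $\bX$, $\Theta$, the other bumps and the randomness of the decoder. Then $\calL$ is a function of $\bh+\be$, where $\bh=\sqrt J\bX\bv_j$. Consider a reference experiment in which $\bh+\be$ is replaced by a vector with law $\mathcal N(\mathbf 0,Q+L(I-Q))$, independent of $(x_j,\bv_j)$. There, $x_j\in\calL$ has probability at most $Le^{-aL}$. The log-likelihood ratio of the true experiment to the reference is at most
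\[
\frac12\|Q\bh\|^2+\langle Q\bh,\be\rangle+\frac{\|(I-Q)(\bh+\be)\|^2}{2L}+\frac q2\log L .
\]
By \eqref{eq:budget} we have $\E\|\bh\|^2=O(L)$, so the last three terms are $o_P(L)$ in the true experiment. If $j$ is weak, the first term is at most $(1-\varepsilon)aL$. The probability in the claim is therefore at most $o(1)+e^{(1-\varepsilon/2)aL}Le^{-aL}=o(1)$.

Given $(\bX,\Theta)$, the number of weak indices is binomial, so it equals $g\alpha+o_P(g)$. The ball $\calB(x_j,r)$ meets one of the other $g-1$ balls with probability at most $(\rho+1)^{2r}e^{-aL}$. Hence all but $o_P(g)$ of the weak indices have an isolated ball and satisfy $x_j\notin\calL$. On such a ball $\bbeta^*$ has norm $\sqrt J$, while $\hat\bbeta$ has norm at most $\varepsilon\sqrt J$ unless the truncation occurred. By \eqref{eq:good},
\[
g\alpha(1-\varepsilon)^2J\le\kappa gL+o_P(gL).
\]
Since $\varepsilon$ is arbitrary, the lemma follows.
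\end{proof}

The second constraint is a floor. When all the bumps in a cluster have nearly the same gain, a small gain would hide all of them at once.

\begin{lemma}
\label{lem:floor}
Fix $a\in(0,1]$ and $\varepsilon\in(0,\frac12)$, and put $t_\varepsilon=(1-2\varepsilon)2a/\kappa$. There is $\delta>0$ with the following property. Suppose that $A$ is independent of $\bX$, that $|A|\ge ge^{aL}$, and that a profile of fixed radius satisfies \eqref{eq:smooth}. Then the bump $\bv$ at $x$ satisfies
\[
\limsup_{d\to\infty}\prob\big(\|\bX\bv\|^2<t_\varepsilon-2\varepsilon\big)\le2\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $\Theta=(A,x')$. Let $Q$ be the projection whose kernel is spanned by the top $\min\{q,n\}$ eigenvectors of $M_{x'}$. Put $\Gamma=\tr(QM_{x'})$, which is a function of $(\bX,\Theta)$, and put $\Delta=\|\phi(x)-\phi(x')\|$.

Let $H\ge1$. Outside an event of probability at most $6/H$, both $\|\phi(x)\|$ and $\|\phi(x')\|$ are at most $H$. In that case $\|QM_{x'}Q\|_F\le\tr M_{x'}/\sqrt q\le H/\sqrt q$. Since the first coordinate of $\bar\phi$ is $1/\|\phi\|$, we also have
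\[
\Delta\le2H^2\|\bar\phi(x)-\bar\phi(x')\| .
\]
Given $(\bX,\Theta,x)$, the variable $\|Q\bX\bv\|^2$ is a quadratic form in independent signs. Its mean is $\tr(QM_x)$, which is within $(1+\sqrt q)\Delta$ of $\Gamma$. Its variance is at most $2\|QM_xQ\|_F^2\le2(H/\sqrt q+\Delta)^2$. Choose $H$ large, then $q$ large, then $\delta$ small, all in terms of $\varepsilon$. Markov's and Chebyshev's inequalities give
\begin{equation}
\label{eq:conc}
\prob\big(\big|\|Q\bX\bv\|^2-\Gamma\big|>\varepsilon\big)\le\varepsilon^2 .
\end{equation}

Thus, with probability at least $1-\varepsilon$, we have $\prob(\|Q\bX\bv\|^2\le\Gamma+\varepsilon\mid\bX,\Theta)\ge1-\varepsilon$. On the other hand, Lemma~\ref{lem:weak} gives $\prob(\|Q\bX\bv\|^2\le t_\varepsilon\mid\bX,\Theta)\le1-2\varepsilon+o_P(1)$. It follows that $\prob(\Gamma+\varepsilon\le t_\varepsilon)\le\varepsilon+o(1)$. Combine this with \eqref{eq:conc} and $\|\bX\bv\|\ge\|Q\bX\bv\|$.
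\end{proof}

\subsection{Lower Bound on the Inference Error}

Suppose that a scheme with $n\le\kappa_0\log|\M|/C^2$ is not unreliable. Pass to a subsequence on which its error probability tends to zero, and fix any $\kappa>\kappa_0$. By Lemma~\ref{lem:count}(iii), $C^2\|\be\|^2\le\kappa gL$ with high probability. Hence \eqref{eq:good} holds. It remains to show that \eqref{eq:good} forces $\kappa\ge\kappa_-$ in general, and $\kappa\ge2$ in the setting of Theorem~\ref{thm:oblivious}.

\subsubsection{Proof of Theorem~\ref{thm:lower} - Arbitrary Designs}

First apply Lemma~\ref{lem:weak} with $x$ uniform on $V$, $a=1$ and $r=q=0$. By \eqref{eq:budget} and Fatou's lemma,
\[
1\ge\liminf\int_0^\infty\prob(\|\bX\bv\|^2>t)\,dt\ge\int_0^{2/\kappa}\Big(1-\frac{\kappa t}2\Big)dt=\frac1\kappa .
\]
So $\kappa\ge1$.

Next fix $R$, and let $(a,b)$ be a fixed pair that is $R$-unavoidable along a further subsequence. Given a small $\varepsilon>0$, take $\delta$ from Lemma~\ref{lem:floor}, the set $A$ from Lemma~\ref{lem:poincare}, and the profile from Lemma~\ref{lem:smooth}(i). The marginal law of $x$ has atoms of size at most $(ge^{bL})^{-1}$. Lemma~\ref{lem:weak}, with constant $\Theta$, $Q=I$ and $b$ in place of $a$, therefore gives
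\[
\prob(\|\bX\bv\|^2>t)\ge1-\frac{\kappa t}{2b}-o(1).
\]
Lemma~\ref{lem:floor} concerns the same random variable $\|\bX\bv\|^2$. Integrating the two bounds over disjoint ranges of $t$, we get
\[
1\ge(1-2\varepsilon)(t_\varepsilon-2\varepsilon)+\int_{2a/\kappa}^{2b/\kappa}\Big(1-\frac{\kappa t}{2b}\Big)dt .
\]
As $\varepsilon\to0$, the right side tends to $\frac{2a}\kappa+\frac{(b-a)^2}{b\kappa}=\Psi(a,b)/\kappa$. So $\kappa\ge\Psi(a,b)$.

Finally, suppose that $\liminf\kappa_R>1$. Choose $R$-unavoidable pairs $(a_d,b_d)$ with $\Psi(a_d,b_d)\ge\kappa_R-o(1)$, and pass to a subsequence on which they converge to $(a,b)$. By \eqref{eq:psi}, $a>0$. For each $\vartheta\in(0,1)$, the pair $(\vartheta a,\vartheta b)$ is eventually $R$-unavoidable, so $\kappa\ge\vartheta\Psi(a,b)$. Hence $\kappa\ge\liminf\kappa_R$. Letting $R\to\infty$ proves the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:oblivious} - Oblivious Designs}

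Fix $a\in(0,1)$. The set in Lemma~\ref{lem:smooth}(ii) has at least $d/2\ge ge^{aL}$ elements for large $d$. Lemma~\ref{lem:floor} and \eqref{eq:budget} give $1\ge(1-2\varepsilon)(t_\varepsilon-2\varepsilon)$. Letting $\varepsilon\to0$ and $a\to1$ gives $\kappa\ge2$. \qed

\subsection{Construction of the Design Matrix}

We turn to Theorem~\ref{thm:upper}. Fix $\kappa_1\in(\kappa_+,\kappa)$ and an integer $m\ge2$ with $\kappa_++4/m\le\kappa_1$. Fix $\eta\in(0,\frac14]$ and put
\[
\lambda_0=2(1+\eta)(1+3\eta),\qquad\lambda=(1+\eta)\lambda_0,\qquad\lambda_1=(1+\eta)^3\lambda .
\]
We take $\eta$ so small that $\lambda_1\kappa_1/2<\kappa$, and we set $C_0=\eta/16$. Then $n\ge256\,gL/\eta^2$.

Let $\omega\to\infty$, and put $R=\omega^3B/g$ and $R'=4\sqrt mR$. By a diagonal argument, $\omega$ can be chosen to grow so slowly that
\begin{equation}
\label{eq:omega}
\kappa_{R'}\le\kappa_++\frac1m\ \text{ for large }d,\qquad \omega^2(\Lambda+\log d+g)=o(gL).
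\end{equation}
From now on, implied constants may depend on $m$ and $\eta$. All estimates are uniform in $\bbeta^*\in\calF$.

For a map $f$, let $N(x,t)=\{u:\|f(u)-f(x)\|\le t\}$. The \emph{level} $i(x,t)$ is the largest $i\in\{1,\dots,m-1\}$ with $|N(x,t)|\ge ge^{iL/m}$, or $0$ if there is none. Put $a_i=(i+1)/m$. A vertex of level $i$ then satisfies $|N(x,t)|\le ge^{a_iL}$.

\begin{lemma}
\label{lem:levels}
There are a $1$-Lipschitz map $f$ and numbers $b_i\in[a_i,1]$ with the following property. For every $t\le R$ and every level $i$ that occurs at radius $t$, we have $\Psi(a_i,b_i)\le\kappa_1$, and at most $ge^{b_iL}$ vertices have level $i$.
\end{lemma}

\begin{proof}
Take $b_0=1$, for which $\Psi(a_0,b_0)=1+m^{-2}\le\kappa_1$. Now let $1\le i<m$. If $(\frac im,\frac im)$ is not $R'$-unavoidable, call $i$ \emph{void}, let $f_i$ be a map that witnesses this, and put $b_i=1$.

Otherwise, let $j\le m$ be the largest integer for which $(\frac im,\frac jm)$ is $R'$-unavoidable, and put $b_i=\min\{1,\frac{j+1}m\}$. If $j<m$, let $f_i$ witness that $(\frac im,b_i)$ is not $R'$-unavoidable. If $j=m$, let $f_i=0$. By \eqref{eq:psi} and \eqref{eq:omega}, $\Psi(a_i,b_i)\le\kappa_{R'}+3/m\le\kappa_1$.

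The direct sum $f=m^{-1/2}(f_1,\dots,f_{m-1})$ is $1$-Lipschitz. Every vertex of level $i\ge1$ at a radius $t\le R$ lies in $V_i=\{x:|N(x,R)|\ge ge^{iL/m}\}$. Choose a maximal subset of $V_i$ whose images are more than $2R$ apart. Assign every vertex whose image is within $2R$ of one of these images to a nearest one. The resulting cells are disjoint and cover $V_i$. The cell of a chosen point $x$ contains $N(x,R)$, so it has at least $ge^{iL/m}$ elements. Each cell has diameter at most $4R$ under $f$, and hence at most $R'$ under $f_i$. By the choice of $f_i$, the set $V_i$ is empty if $i$ is void, and $|V_i|\le ge^{b_iL}$ otherwise.
\end{proof}

Draw $\tilde R$ uniformly from $[R/2,R]$. Write $i(x)=i(x,\tilde R)$, $a(x)=a_{i(x)}$ and $b(x)=b_{i(x)}$. Independently, draw a centered Gaussian field with
\[
\E[\xi_u\xi_{u'}]=\exp\big(-\omega^2\|f(u)-f(u')\|^2/R^2\big).
\]
It exists because the Gaussian kernel is positive semidefinite. The gains are
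\begin{equation}
\label{eq:gain}
\gamma_x=\frac{2\max\{a(x),\,b(x)\Phi(\xi_x)\}}{\Psi(a(x),b(x))}\ \ge\ \frac2{\kappa_1}\max\{a(x),\,b(x)\Phi(\xi_x)\}.
\end{equation}
If $U$ is uniform on $[0,1]$, then $\E\max\{a,bU\}=\Psi(a,b)/2$. Hence $\E\gamma_x=1$, and the design is isotropic. Also $1/m\le\gamma_x\le2$.

\subsection{Upper Bound on the Inference Error}

Put $\btheta_u=\sqrt{\gamma_u}\bbeta^*_u$, so that $\by=\bZ\btheta+\be$. Fix a forest of the model whose vertex set $S$ contains the support of $\bbeta^*$. Denote its components by $T_j$, and choose a root $x_j$ in each.

We first reduce the problem to denoising. We use sample splitting and one debiasing step, a standard device; see \cite{jm}.

\begin{lemma}
\label{lem:debias}
From $(\bZ,\by)$ one can compute a vector $\tilde\by=\btheta+\tau\bz+\bzeta$. Here $\bz\sim\mathcal N(\mathbf0,I_d)$ is independent of $(\tilde R,\xi)$, $\|\bzeta\|=O_P(1)$, and $\tau^2\le1+3\eta$ with high probability.
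\end{lemma}

\begin{proof}
Condition on $(\tilde R,\xi)$. Split the rows into blocks $(\bZ',\by',\be')$ and $(\bZ'',\by'',\be'')$ of sizes $n'=\lceil\eta n\rceil\ge64gL$ and $n''=n-n'$. Let $\tilde\btheta$ minimize $\|\by'-\bZ'\tilde\btheta\|$ over $\calF$, and put $\bh=\btheta-\tilde\btheta$.

The least singular value of an $n'\times l$ standard Gaussian matrix is below $\sqrt{n'}-\sqrt l-t$ with probability at most $e^{-t^2/2}$ \cite{ds}. The norm of a standard Gaussian vector in $\real^l$ exceeds $\sqrt l+t$ with at most the same probability. Take $l\le2s$ and $t=\sqrt{6gL}$, so that $\sqrt l+t\le4\sqrt{gL}$. Use a union bound over the at most $e^{2gL}$ sets $S'\in\M$. With high probability, for every $S'$, the columns of $\bZ'$ indexed by $S\cup S'$ have least singular value at least $\sqrt\eta/2$, and the projection of $\be'$ on their span has norm at most $4\sqrt{gL}$. Since $\|\bZ'\bh+\be'\|\le\|\be'\|$, we get $\|\bZ'\bh\|\le8\sqrt{gL}$. Hence $\|\bh\|^2\le256\,gL/\eta\le\eta n$.

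Now condition also on the first block, and define
\[
\br=\by''-\bZ''\tilde\btheta=\bZ''\bh+\be'',\qquad\tilde\by=\tilde\btheta+\frac n{n''}(\bZ'')^\T\br,\qquad\tau=\frac{\sqrt n\|\br\|}{n''}.
\]
The entries of $\br$ are i.i.d.\ $\mathcal N(0,1+\|\bh\|^2/n)$. So $\tau^2\le\frac{1+\eta}{1-\eta}+o_P(1)$, and $\frac{1+\eta}{1-\eta}<1+3\eta$.

Write $\bh=\|\bh\|\bar\bh$ with $\bar\bh$ a unit vector. The matrix $\bZ''(I-\bar\bh\bar\bh^\T)$ is independent of $\br$. Hence the part of $\tilde\by-\btheta$ orthogonal to $\bar\bh$ is $\tau$ times a standard Gaussian vector on $\bar\bh^\perp$. Complete this vector to $\bz$ with an independent Gaussian coordinate along $\bar\bh$. The remainder $\bzeta$ is $\bar\bh$ times
\[
\|\bh\|\Big(\frac n{n''}\|\bZ''\bar\bh\|^2-1\Big)+\frac n{n''}\langle\bZ''\bar\bh,\be''\rangle-\tau\langle\bar\bh,\bz\rangle .
\]
Each of the three terms is $O_P(1)$.
\end{proof}

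The decoder uses penalized model selection in the manner of \cite{bm}. Its penalty gives a discount to components that share a cluster. Say that a vertex $u$ \emph{covers} $x$ if $i(x)=i(u)$ and $x\in N(u,\tilde R)$.

A \emph{description} $D=(\calC,\calT)$ consists of a set $\calC\subseteq V$ of centers and a set $\calT$ of rooted subtrees of $G$, which may overlap. Let $S(D)$ be the union of their vertex sets. The \emph{price} of a vertex $x$ is $a(x)L$ if some center covers $x$, and $b(x)L$ otherwise. Let $\loc(D)$ be the sum over the trees of the prices of their roots, and put
\[
\aux(D)=|\calC|(\log d+g)+\sum_{T\in\calT}c(T),\qquad\cost(D)=\loc(D)+\omega\aux(D).
\]
Choose $\hat D=(\hat\calC,\hat\calT)$ to maximize $\|\tilde\by_{S(D)}\|^2-\lambda\cost(D)$, and write $\hat S=S(\hat D)$. The decoder outputs $\hat\bbeta_u=\tilde\by_u/\sqrt{\gamma_u}$ on $\hat S$, and zero elsewhere.

\begin{lemma}
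\label{lem:noise}
Let $\beps=\tilde\by-\btheta$. There is a constant $K$ such that, with high probability,
\begin{align}
\|\beps_{S(D)}\|^2&\le\lambda_0\loc(D)+K\aux(D)+Kg&&\text{for all }D,\label{eq:n1}\\
\|\beps_{S\cup S(D)}\|^2&\le K\aux(D)+Ks&&\text{for all $D$ whose trees all meet }S.\label{eq:n2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\tilde R$. Let $\mu=1/(2+\eta)$ and $k=(1-2\mu)^{-1/2}$, so that $\E\exp(\mu\|\bz_U\|^2)=k^{|U|}$ for every set $U$. By Lemma~\ref{lem:levels} and the definition of $a_i$, we have $\sum_xe^{-\mathrm{price}(x)}\le(m+|\calC|)g$. Use $|S(D)|\le\sum_T(1+c(T))$, $3k\ge1+\log k$ and Lemma~\ref{lem:count}(ii) to get
\[
\sum_D\E\,e^{\mu\|\bz_{S(D)}\|^2-\loc(D)-3k\aux(D)}\le\sum_{\calC}e^{-3k|\calC|(\log d+g)}e^{3k(m+|\calC|)g}\le e^{3kmg+1}.
\]
By Markov's inequality, with high probability every $D$ satisfies
\[
\mu\|\bz_{S(D)}\|^2\le\loc(D)+3k\aux(D)+(3km+1)g .
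\]
Similarly, sum $\E\exp(\mu\|\bz_{S\cup\bigcup\calT}\|^2-3k\sum_{T\in\calT}c(T))$ over all sets $\calT$ of unrooted trees that meet $S$. The sum is at most $k^se^{3ks}$. This gives the analogue of \eqref{eq:n2} for $\bz$.

To pass from $\bz$ to $\beps$, use $\|\beps_U\|^2\le(1+\frac\eta3)\tau^2\|\bz_U\|^2+(1+\frac3\eta)\|\bzeta\|^2$ and $(1+\frac\eta3)(2+\eta)\le2(1+\eta)$.
\end{proof}

The next lemma shows that essentially all the error comes from components that are missed entirely.

\begin{lemma}
\label{lem:decoder}
Let $\calC^*$ be a set of at most $\omega$ centers, and let $\ell_j$ be the price of $x_j$ under $\calC^*$. On the event of Lemma~\ref{lem:noise},
\[
\|\hat\bbeta-\bbeta^*\|^2\le\sum_jY_j+o(gL),\qquad\text{where}\quad Y_j=\|\bbeta^*_{T_j}\|^2\,\mathbf 1\big\{\|\btheta_{T_j}\|^2\le(1+\eta)^2\lambda\ell_j\big\}.
\]
\end{lemma}

\begin{proof}
We compare $\hat D$ with three other descriptions.

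\emph{The true forest.} The description $(\calC^*,\{T_j\})$ has cost $O(gL)$ by \eqref{eq:omega}. By optimality and \eqref{eq:n1},
\[
\lambda\cost(\hat D)\le O(gL)+\|\beps_{\hat S\setminus S}\|^2\le O(gL)+\lambda_0\cost(\hat D).
\]
Hence $\cost(\hat D)=O(gL)$, and so $\aux(\hat D)=o(gL)$.

\emph{Removing false trees.} Let $D_0$ consist of $\hat\calC$ and the trees of $\hat\calT$ that miss $S$. Removing these trees cannot improve $\hat D$, so
\[
\lambda\loc(D_0)\le\|\beps_{S(D_0)}\|^2\le\lambda_0\loc(D_0)+o(gL).
\]
Thus $\|\beps_{S(D_0)}\|^2=o(gL)$. Applying \eqref{eq:n2} to the remaining trees gives $\|\beps_{S\cup\hat S}\|^2=o(gL)$. The squared error of $\hat\bbeta$ on $\hat S$ is at most $m$ times this.

\emph{Adding true trees.} Let $\ell_j'=0$ if $T_j$ meets $\hat S$, and $\ell_j'=\ell_j$ otherwise. Add the centers $\calC^*$ to $\hat D$, which raises no price. Then add every $T_j$ for which $\|\tilde\by_{T_j\setminus\hat S}\|^2>\lambda\ell'_j$. If $T_j$ misses $\hat S$, add it as a new rooted tree. Otherwise merge it with a tree that it meets, by taking a spanning tree of the union and keeping the old root. The cost rises by at most the sum of the corresponding $\ell'_j$, plus $\omega^2(\log d+g)+\omega\Lambda$. By optimality and \eqref{eq:omega},
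\[
\sum_j\big(\|\tilde\by_{T_j\setminus\hat S}\|^2-\lambda\ell_j'\big)_+=o(gL).
\]
Since $\|\beps_S\|^2=o(gL)$, there are $\delta_j\ge0$ with $\sum_j\delta_j^2=o(gL)$ and
\[
\|\btheta_{T_j\setminus\hat S}\|\le\sqrt{\lambda\ell'_j}+\delta_j .
\]
The squared error off $\hat S$ is $\sum_j\|\bbeta^*_{T_j\setminus\hat S}\|^2$. The indices with $\delta_j\ge\eta\sqrt{\lambda\ell_j'}$ contribute at most $m(1+1/\eta)^2\sum_j\delta_j^2=o(gL)$. Every other index has $\ell'_j>0$. For such an index, $T_j$ misses $\hat S$ and $\|\btheta_{T_j}\|^2\le(1+\eta)^2\lambda\ell_j$, so its contribution is $Y_j$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper} - Sufficient Number of Samples}

Choose $\calC^*$ greedily: while some vertex covers at least $g/\omega$ roots $x_j$ that are not yet covered, add that vertex. Then $|\calC^*|\le\omega$, and $\calC^*$ depends only on the forest and $\tilde R$. It remains to bound $\sum_jY_j$. Note that $Y_j\le m\lambda_1L$.

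Put $J_j=\|\bbeta^*_{T_j}\|^2$, and ignore the indices with $J_j=0$. The ratio $\bar\gamma_j=\|\btheta_{T_j}\|^2/J_j$ is an average of the gains on $T_j$ with non-random weights. Call $j$ \emph{irregular} if $\gamma_{x_j}>(1+\eta)\bar\gamma_j$.

\emph{Irregular components.} At most $g/\omega$ components have weight larger than $\omega B/g=R/\omega^2$. For any other component and any $u\in T_j$,
\[
N(x_j,\tilde R-R/\omega^2)\subseteq N(u,\tilde R)\subseteq N(x_j,\tilde R+R/\omega^2).
\]
The function $t\mapsto i(x_j,t)$ is non-decreasing and has fewer than $m$ jumps. Hence the level is constant on $T_j$ with probability at least $1-4m/\omega^2$. In that case, $\gamma_u$ is the same $1$-Lipschitz function of $\xi_u$ for all $u\in T_j$. Since $\E(\xi_u-\xi_{x_j})^2\le2/\omega^2$, we then have $\E[|\bar\gamma_j-\gamma_{x_j}|\mid\tilde R]\le\sqrt2/\omega$. An irregular index has $\gamma_{x_j}-\bar\gamma_j>\eta/m$. The expected number of irregular indices is therefore $O(g/\omega)$, and they contribute $o_P(gL)$.

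Every other index satisfies
\[
Y_j\le Y_j':=J_j\,\mathbf1\{J_j\gamma_{x_j}\le\lambda_1\ell_j\}\le m\lambda_1L .
\]
We bound $\sum_jY'_j$ conditionally on $\tilde R$.

\emph{Covered roots.} Here $\ell_j=a(x_j)L$, and $\gamma_{x_j}\ge2a(x_j)/\kappa_1$ by \eqref{eq:gain}. So $Y'_j\le\lambda_1\kappa_1L/2$ always.

\emph{Uncovered roots.} Here $\ell_j=b(x_j)L$, and \eqref{eq:gain} gives
\[
\E[Y'_j\mid\tilde R]\le J_j\,\prob\Big(\Phi(\xi_{x_j})\le\frac{\lambda_1\kappa_1L}{2J_j}\Big)\le\frac{\lambda_1\kappa_1L}2 .
\]
Consider the uncovered roots of one level. By the greedy rule, each such $x_j$ has fewer than $g/\omega$ of them in $N(x_j,\tilde R)$. The field at any of the others has correlation at most $e^{-\omega^2/4}$ with $\xi_{x_j}$. Gebelein's inequality \cite{gebelein} states that square-integrable functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$. The sum of the $Y_j'$ over these roots thus has variance $O(g^2L^2(\omega^{-1}+e^{-\omega^2/4}))$. There are at most $m$ levels, so the sum over all uncovered roots is within $o_P(gL)$ of its conditional mean.

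Lemma~\ref{lem:decoder} now gives
\[
\|\hat\bbeta-\bbeta^*\|^2\le\frac{\lambda_1\kappa_1}2\,gL+o_P(gL).
\]
Since $C^2\|\be\|^2\ge(1-o_P(1))\kappa gL$ and $\lambda_1\kappa_1/2<\kappa$, the scheme is reliable.

If $\kappa>2$, we may instead take $\kappa_1=2$ and $f=0$, and put all the vertices on a single level with $a=b=1$. The counting bounds used above still hold, because $ge^L=d$. Equation \eqref{eq:gain} gives $\gamma\equiv1$, so the same proof applies to $\bX=\bZ$. \qed

\subsection{Sample Complexity for Specific Graphs}

Let $R=KB/g$ with $K$ fixed. Requirements R2 and R3 give $\log R=o(L)$. Suppose that, under some $1$-Lipschitz map, every set with image of diameter at most $R$ has at most $e^{o(L)}$ vertices. Then every $R$-unavoidable pair has $a=o(1)$. If this holds for each $K$, then $\kappa_-=\kappa_+=1$ by \eqref{eq:psi}.

\paragraph{Proof of Corollary~\ref{cor:circulant}.}
Map each cycle to equally spaced points on a circle of circumference $2d/(g\rho)$, and place the circles more than $R$ apart. This map is $1$-Lipschitz, and a set with image of diameter at most $R$ has $O(\rho R)$ vertices. For a grid of dimension $k$, the inclusion in $\real^k$ gives the bound $(2R+1)^k$. \qed

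\paragraph{Proof of Corollary~\ref{cor:planar}.}
We use the following form of the theorem of Klein, Plotkin and Rao \cite{kpr,ft}. There is an absolute constant $c_0\ge1$ such that, for every $\Delta\ge1$, every planar graph has a random vertex partition with two properties. Vertices in the same part are at graph distance at most $\Delta$, and each edge is cut with probability at most $c_0/\Delta$.

Map $u$ to $\sqrt{\Delta/(2c_0)}$ times the basis vector indexed by its part, regarded as a square-integrable random vector. Then
\[
\|f(u)-f(u')\|^2=\frac\Delta{c_0}\,\prob(u\text{ and }u'\text{ are separated}),
\]
so $f$ is $1$-Lipschitz. Take $\Delta=2c_0R^2$. A set with image of diameter at most $R$ then lies in a ball of radius $\Delta$. It has at most $(\rho+1)^\Delta=e^{o(L)}$ vertices. \qed

\paragraph{Proof of Corollary~\ref{cor:expander}.}
For a $1$-Lipschitz $f$, the spectral gap bounds the average of $\|f(u)-f(u')\|^2$ over pairs in one copy by a constant. By Markov's inequality, half of the vertices of each copy map into a set of bounded diameter $R_0$. So $(\vartheta a,\vartheta b)$ is eventually $R_0$-unavoidable for every $\vartheta\in(0,1)$. Hence $\kappa_-\ge\max\{1,\Psi(a,b)\}$.

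Conversely, map each copy to a single point and map the path isometrically to a line. Place these pieces more than $R$ apart. An $R$-unavoidable pair $(a',b')$ must then satisfy either $a'=o(1)$, or both $a'\le a+o(1)$ and $b'\le b+o(1)$. By \eqref{eq:psi}, $\kappa_+\le\max\{1,\Psi(a,b)\}$. \qed

\section{Concluding Remarks}
\label{sec:conclusion}

Weighted graph models with asymptotically the same $\log|\M|$ can have different sample complexities once the design matrix is allowed to see the graph. In the regime studied here, the optimal constant is $\kappa(G)$, and it is determined by how well Lipschitz maps into Hilbert space can separate the vertices.

Several questions remain open. Our lower bounds hold for every $C$, but we match them only as $C\to0$. If the geometry of $G$ changes between bounded scales and the scale $B/g$, we only place the constant in $[\kappa_-,\kappa_+]$. We have not treated the regime in which the shapes of the components dominate $\log|\M|$, nor the corresponding constant for one-bit measurements. Finally, our decoder uses exhaustive search, and we do not know whether a nearly linear time method like that of \cite{hegde} can attain $\kappa(G)$.

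\end{document}
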